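# A Short Proof that Cross-Validation Estimates IMSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated Mean Squared Error (IMSE) scores a network architecture by its error averaged over random training sets. Plutowski, Sakata and White proved that cross-validation recovers this score in the limit, up to the noise variance, with probability one. We give a short proof under their hypotheses, using only the scalar strong law of large numbers, dominated convergence and a finite cover of the weight space. One inequality controls all the delete-one fits at once, and the same cover handles hold-out set cross-validation. We also show that the delete-one theorem needs only a unique optimal network function, rather than unique optimal weights.

## 1 Summary

Fix a network architecture and train it by least squares on $N$ i.i.d. examples. Write $Q_N$ for the expected squared error of the trained network on a new example, and $C_N$ for the delete-one cross-validation measure. The main theorem of Plutowski, Sakata and White [1, Theorem 4] states that, when the optimal weights are unique,

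$$C_N-E[Q_N]\to0\quad\text{with probability one.}$$

Here $E[Q_N]$ is the IMSE plus the noise variance. The difficulty is that $C_N$ involves $N$ different trained networks, which must be controlled simultaneously under only a second moment condition.

Following Wald [2], we cover the weight space by finitely many small balls and bound each example's error from above and below on each ball. We also *cap the lower bound at a constant* $m$. Deleting an example then reduces the sum of the lower bounds by at most $m$, whichever example is deleted. On a ball with a non-optimal center, this sum exceeds the total error of the optimal weights by an amount growing linearly in $N$. Such a ball therefore eventually contains none of the delete-one fits. Only the ball around the optimum remains, and its two bounds sandwich $C_N$ between ordinary i.i.d. averages.

The table compares the two proofs of the main theorem.

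| Step | Proof in [1] | Present proof |
|---|---|---|
| Limit theorem | Jennrich's uniform law [3], applied twice | The scalar strong law |
| Uniformity in the deleted example | A separate lemma, proved by contradiction along subsequences | Subtract $m$ |
| Locating the fits | A second argument along subsequences | Inequality (6) |
| Passing from the fits to $C_N$ | An auxiliary process, treated by correspondences and the Maximum Theorem | Reuse the same bounds |

The complete argument consists of the proofs of Lemma 1 and Theorem 4 in the Appendix. The other three theorems of [1] also follow from Lemma 1 in a few lines each. Assumptions 1–6 and Theorems 1–4 keep their numbers from [1], but no result of that paper is assumed.

## 2 Definitions

### 2.1 Learning Task

An example is a pair $Z=(X,Y)$, with input $X$ in a Borel set $\mathbf X\subseteq\mathbb R^r$ and target $Y$ in a Borel set $\mathbf Y\subseteq\mathbb R$.

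**Assumption 1** *The examples $Z_k=(X_k,Y_k)$, $k\ge1$, are independent copies of $Z$.*

**Assumption 2** *The target $Y$ is square integrable.*

Put $g(X)=E(Y\mid X)$. The next condition serves only to express the results in terms of IMSE.

**Assumption 3** *The conditional variance of $Y$ given $X$ is a constant $\sigma^2>0$.*

### 2.2 Network Model

Each theorem concerns a single architecture, so we omit the architecture index used in [1]. The network output at input $x$ and weights $w$ is $f(x,w)$.

**Assumption 4** *The weights range over a nonempty compact set $\mathbf W\subset\mathbb R^p$, and $f(x,w)$ is measurable in $x$ and continuous in $w$.*

**Assumption 5** *For some function $D$ with $E[D(X)^2]<\infty$, the bound $|f(x,w)|\le D(x)$ holds for all $x$ and $w$.*

The error on the $k$th example and its mean are

$$e_k(w)=(Y_k-f(X_k,w))^2,\qquad \lambda(w)=E[e_1(w)].$$

The assumptions give

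$$0\le e_k(w)\le H_k\equiv 2Y_k^2+2D(X_k)^2,\qquad E[H_k]<\infty. \tag{1}$$

Thus $\lambda$ is bounded, and it is continuous by dominated convergence. It attains its minimum $\lambda^*$ on a nonempty compact set $\mathbf W^*$ of *optimal weights*. We fix one element $w^*\in\mathbf W^*$.

### 2.3 Least-Squares Estimator

For each $N$, let $l_N$ be any measurable map from samples of size $N$ to $\mathbf W$ such that

$$\hat w_N=l_N(Z_1,\dots,Z_N)$$

minimizes $\sum_{k\le N}e_k(w)$ almost surely. Ties may be broken in any measurable way. Such maps exist because a function that is measurable in the data, and continuous in a parameter ranging over a compact Euclidean set, has a measurable minimizer [3, Lemma 2]. This fact is needed only to define the objects in the theorems.

For $N\ge2$ and $i\le N$, the *delete-one fit* is

$$\hat w_{N,i}=l_{N-1}(Z_1,\dots,Z_{i-1},Z_{i+1},\dots,Z_N).$$

There are countably many fits, so with probability one each minimizes the error on its own sample. We work on this event throughout. As observed in [1], $\hat w_N=\hat w_{N+1,N+1}$.

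## 3 Integrated Mean Squared Error

With $X$ independent of the training examples, define

$$IMSE_N=E\big[(g(X)-f(X,\hat w_N))^2\big],\qquad Q_N=\lambda(\hat w_N).$$

Since $Y-g(X)$ is orthogonal to square integrable functions of $X$, we have $\lambda(w)=E[(g(X)-f(X,w))^2]+\sigma^2$. Averaging over the distribution of $\hat w_N$ gives

$$E[Q_N]=IMSE_N+\sigma^2. \tag{2}$$

## 4 Cross-Validation

Cross-validation was formalized as a general method of assessment by Stone [4], among others. Work since [1] includes deviation bounds for empirical error minimizers under VC-type conditions [5, 6], bounds for stable algorithms [7, 8], and central limit theorems [9]. These results use hypotheses beyond Assumptions 1–6. We know of no later proof of the almost sure theorem under the hypotheses of [1].

The closest earlier method is Wald's consistency proof [2], presented for general M-estimators in [10, Theorem 5.14]. The finite cover and the use of local infima are his, and truncation is a standard device. Our contribution is to combine them so that deletion needs no separate argument and the same bounds also evaluate $C_N$.

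One could also shorten [1] by quoting the consistency theorem for approximate M-estimators [11], [12, Corollary 2.3]. One would prove $\max_{i\le N}H_i/N\to0$, apply that theorem to the delete-one fit farthest from $w^*$, and then pass from the fits to $C_N$. That route still needs the whole covering argument, inside the quoted theorem. The cap removes the additional maximal estimate and the reduction to approximate minimizers.

The delete-one and hold-out set measures are, respectively,

$$C_N=\frac1N\sum_{i=1}^Ne_i(\hat w_{N,i}),\qquad G_{N,M}=\frac1M\sum_{k=N+1}^{N+M}e_k(\hat w_N).$$

## 5 Expectation of the Cross-Validation Measures

For completeness we include the unbiasedness statements of [1, Propositions 1 and 2], with the same short argument.

**Proposition 1 (Unbiasedness)** *Under Assumptions 1–5,*

$$E[C_N]=IMSE_{N-1}+\sigma^2,\qquad E[G_{N,M}]=IMSE_N+\sigma^2.$$

## 6 Location of the Trained Weights

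A *ball* is specified by a center $v\in\mathbf W$ and a positive integer $m$, and is the set $B=\{w\in\mathbf W:\|w-v\|<1/m\}$. Its lower and upper error bounds are

$$a_k(B)=\min\Big\{m,\ \inf_{w\in B}e_k(w)\Big\},\qquad b_k(B)=\sup_{w\in B}e_k(w). \tag{3}$$

By continuity, the infimum and supremum may be taken over a countable dense subset of $B$, so they are measurable functions of $Z_k$. Each of the two sequences is therefore i.i.d., and is integrable by (1). By construction,

$$a_k(B)\le m,\qquad a_k(B)\le e_k(w)\le b_k(B)\quad\text{for all }w\in B. \tag{4}$$

**Lemma 1 (Trapping the Fits)** *Under Assumptions 1–5, for each $\epsilon>0$ there is a finite non-random family $\mathcal B$ of balls, with distinct centers in $\mathbf W^*$ and radii less than $\epsilon$, having two properties.*

1. *Every $B\in\mathcal B$ satisfies*
$$\lambda^*-\epsilon<E[a_1(B)]\le E[b_1(B)]<\lambda^*+\epsilon. \tag{5}$$
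2. *With probability one, for all large $N$, each of $\hat w_{N,1},\dots,\hat w_{N,N}$ and $\hat w_N$ lies in a ball of $\mathcal B$.*

*Moreover, $E[Q_N]\to\lambda^*$.*

## 7 Strong Convergence of Hold-Out Set Cross-Validation

The hold-out measure tests a single fit, and it does not matter which ball of $\mathcal B$ contains that fit. No uniqueness condition is needed.

**Theorem 1 (Convergence of $G_{N,M}$)** *Under Assumptions 1–5, if $A>0$ and the integers $M_N$ satisfy $M_N>AN$ for every $N$, then*

$$G_{N,M_N}-E[Q_N]\to0\quad\text{a.s.}$$

## 8 Strong Convergence of Delete-One Cross-Validation

Two statements about the delete-one fits also hold without uniqueness. Write $d(w,\mathbf W^*)$ for the distance from $w$ to $\mathbf W^*$.

**Theorem 2 (Uniform Consistency)** *Under Assumptions 1–5,*

$$\max_{i\le N}d(\hat w_{N,i},\mathbf W^*)\to0\quad\text{a.s.}$$

**Theorem 3 (Lower Bound)** *Under Assumptions 1–5,*

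$$\liminf_{N\to\infty}C_N\ge\lambda^*\quad\text{a.s.}$$

The last hypothesis of [1] reduces $\mathcal B$ to a single ball, which gives the main theorem.

**Assumption 6** *The only optimal weight vector is $w^*$.*

**Theorem 4 (Convergence of $C_N$)** *Under Assumptions 1–6,*

$$C_N-E[Q_N]\to0\quad\text{a.s.}$$

Assumption 6 often fails for networks, since permuting hidden units changes the weights but not the output. In the spirit of Redner's extension of Wald's theorem to non-identifiable models [13], we can weaken it.

**Assumption 6′** *For each $v\in\mathbf W^*$, $f(X,v)=f(X,w^*)$ almost surely.*

This holds, for example, whenever the network can represent $g$ exactly, however many redundant units it has.

**Theorem 5 (Unique Optimal Function)** *The conclusion of Theorem 4 holds under Assumptions 1–5 and 6′.*

Assumptions 1–5 alone are insufficient, as the familiar majority-vote example shows (compare [5, 14]). Take $\mathbf W=\{-1,1\}$ and $f(x,w)=w$, and let $Y$ be a fair random sign independent of $X$. Then $Q_N=2$ for every $N$. Whenever $Y_1+\dots+Y_N=0$, we have $\hat w_{N,i}=-Y_i$ for every $i$, and so $C_N=4$. By recurrence of the simple random walk, this happens infinitely often with probability one.

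## 9 Conclusion

Both cross-validation measures converge because they are eventually bounded above and below by i.i.d. averages whose means are close to the optimal error. Once the lower bounds are capped, deleting an example costs only a constant, which disappears on division by $N$.

The application to architecture selection in [1] follows as before. Among finitely many architectures satisfying Assumptions 1–5 and 6′, choose one with the smallest $C_N$. By (2), its IMSE exceeds the best available by at most twice the largest of the errors $|C_N-E[Q_N]|$, and this tends to zero almost surely.

## Mathematical Appendix

By *the strong law* we mean the following: if $\xi_1,\xi_2,\dots$ are i.i.d. integrable real random variables, then $N^{-1}\sum_{k\le N}\xi_k\to E[\xi_1]$ almost surely [15, Theorem 22.1]. We always let $\epsilon\to0$ along $1,1/2,1/3,\dots$, so only countably many null sets arise. In the proofs of Theorems 1–4, $\mathcal B$ is the family that Lemma 1 supplies for $\epsilon$.

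**Proof of Proposition 1** Every summand in either measure has the form $e_k(\hat w)$ with $\hat w$ independent of $Z_k$. By Tonelli's theorem its mean is $E[\lambda(\hat w)]$. Since $\hat w_{N,i}$ has the same distribution as $\hat w_{N-1}$, both claims follow from (2). $\square$

**Proof of Lemma 1** Fix a center $v$ and let $m\to\infty$ in (3). Both $a_1(B)$ and $b_1(B)$ tend to $e_1(v)$ by continuity, so their means tend to $\lambda(v)$ by (1) and dominated convergence. We can therefore give each $v\in\mathbf W$ one ball $B$ of radius less than $\epsilon$ such that

- (5) holds, if $v$ is optimal;
- $E[a_1(B)]>\lambda^*$, if $v$ is not optimal.

By compactness, finitely many of these balls cover $\mathbf W$. Let $\mathcal B$ consist of those in the finite cover whose centers are optimal. Property 1 then holds.

Let $B$ be any other ball of the finite cover, with radius $1/m$. If $\hat w_{N,i}\in B$ for some $i\le N$, then

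$$\sum_{k\le N}a_k(B)-m\ \le\sum_{k\le N,\,k\ne i}e_k(\hat w_{N,i})\ \le\sum_{k\le N,\,k\ne i}e_k(w^*)\ \le\ \sum_{k\le N}e_k(w^*). \tag{6}$$

The three steps use (4), the minimizing property of $\hat w_{N,i}$, and $e_i\ge0$. *Neither end of (6) depends on $i$.* After division by $N$, the strong law sends the left end to $E[a_1(B)]>\lambda^*$ and the right end to $\lambda^*$. So, almost surely, $B$ contains none of $\hat w_{N,1},\dots,\hat w_{N,N}$ once $N$ is large. Since the cover is finite and $\hat w_N=\hat w_{N+1,N+1}$, property 2 follows.

Finally, (4) and (5) give $\lambda^*\le\lambda(w)<\lambda^*+\epsilon$ on every ball of $\mathcal B$. Using property 2 and letting $\epsilon\to0$, we get $Q_N\to\lambda^*$ almost surely. As $\lambda$ is bounded, $E[Q_N]\to\lambda^*$. $\square$

**Proof of Theorem 1** By Lemma 1 and (4), almost surely for all large $N$,

$$\min_{B\in\mathcal B}\frac1{M_N}\sum_{k=N+1}^{N+M_N}a_k(B)\ \le\ G_{N,M_N}\ \le\ \max_{B\in\mathcal B}\frac1{M_N}\sum_{k=N+1}^{N+M_N}b_k(B).$$

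Let $(\xi_k)$ be any of the finitely many sequences averaged here, and put $S_n=\sum_{k\le n}(\xi_k-E[\xi_1])$. Subtracting partial sums, as in [1], shows that its average differs from $E[\xi_1]$ by

$$\frac{|S_{N+M_N}-S_N|}{M_N}\le\Big(1+\frac1A\Big)\frac{|S_{N+M_N}|}{N+M_N}+\frac1A\,\frac{|S_N|}{N}.$$

This tends to zero almost surely by the strong law. Hence (5) gives $\limsup_N|G_{N,M_N}-\lambda^*|\le\epsilon$ almost surely. Let $\epsilon\to0$ and use $E[Q_N]\to\lambda^*$. $\square$

**Proof of Theorem 2** Every ball of $\mathcal B$ lies within distance $\epsilon$ of $\mathbf W^*$. Apply property 2 of Lemma 1 and let $\epsilon\to0$. $\square$

**Proof of Theorem 3** We use the comparison with training error from [1]. The minimizing properties of the two fits give

$$\sum_{k\le N}e_k(\hat w_{N,i})\ge\sum_{k\le N}e_k(\hat w_N),\qquad \sum_{k\le N,\,k\ne i}e_k(\hat w_{N,i})\le\sum_{k\le N,\,k\ne i}e_k(\hat w_N).$$

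Subtracting yields $e_i(\hat w_{N,i})\ge e_i(\hat w_N)$. Thus, by Lemma 1 and (4), almost surely for all large $N$,

$$C_N\ \ge\ \frac1N\sum_{i\le N}e_i(\hat w_N)\ \ge\ \min_{B\in\mathcal B}\frac1N\sum_{i\le N}a_i(B).$$

By the strong law and (5), the right side has an almost sure limit greater than $\lambda^*-\epsilon$. Let $\epsilon\to0$. $\square$

**Proof of Theorem 4** The balls of $\mathcal B$ have distinct optimal centers, so under Assumption 6 there is just one, say $B$. By Lemma 1 and (4), almost surely for all large $N$,

$$\frac1N\sum_{i\le N}a_i(B)\ \le\ C_N\ \le\ \frac1N\sum_{i\le N}b_i(B).$$

The strong law and (5) give $\limsup_N|C_N-\lambda^*|\le\epsilon$ almost surely. Let $\epsilon\to0$ and use $E[Q_N]\to\lambda^*$. $\square$

**Proof of Theorem 5** We take the local error modulus that [1] uses around $w^*$ and form it around all of $\mathbf W^*$:

$$\Delta_{k,m}=\sup\big\{|e_k(w)-e_k(w^*)|:\ w\in\mathbf W,\ d(w,\mathbf W^*)<1/m\big\}.$$

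This is measurable for the same reason as the bounds in (3), and is at most $H_k$. Assumption 6′, applied on a countable dense subset of $\mathbf W^*$, shows by continuity that $e_k$ is almost surely constant on $\mathbf W^*$. Since $e_k$ is uniformly continuous on $\mathbf W$, we have $\Delta_{k,m}\to0$ almost surely as $m\to\infty$. Dominated convergence gives $E[\Delta_{1,m}]\to0$.

Fix $m$. By Theorem 2, almost surely for all large $N$,

$$\Big|C_N-\frac1N\sum_{i\le N}e_i(w^*)\Big|\le\frac1N\sum_{i\le N}\Delta_{i,m}.$$

The strong law gives $\limsup_N|C_N-\lambda^*|\le E[\Delta_{1,m}]$ almost surely. Let $m\to\infty$ and use $E[Q_N]\to\lambda^*$. $\square$
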